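# Stationary Gaussian Fields with an Exact Link to Markov Random Fields on the Circle and the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Li showed that the circular Matérn field of order 1, sampled on any regular grid, is exactly a conditional autoregressive (CAR) model. We determine all stationary Gaussian fields with such an exact link, in every dimension, assuming only that the covariance is continuous. A field on the torus is a CAR model of bounded range on all dyadic grids if and only if its covariance is, after an automorphism of the torus, a product of circular Matérn covariances of order 1. The analogous statement holds in Euclidean spaces. We also allow a bounded number of latent variables at each site, with local interactions that may vary from site to site. In that case an exact link exists if and only if some product of first order differential operators in lattice directions sends the covariance to a nonzero distribution supported at the origin. In both cases, exactness on the dyadic grids implies exactness on every grid.

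## 1. Introduction.

Computation with a Gaussian random field is often carried out by replacing it with a Markov random field on a grid or a mesh (Besag, 1981; Lindgren et al., 2011). The replacement is usually an approximation. Huang and Li (2022) found a case in which nothing is lost. On $n$ equally spaced points of the circle, the circular Matérn covariance of order 1 (Guinness and Fuentes, 2016) is the covariance of a nearest neighbor CAR model, for every $n$. Their CAR model for order 2 is only approximate. This raises the question of which fields have an exact link. A wider neighborhood, a different covariance, a higher dimension or a few latent variables might each produce new examples.

Several sufficient conditions are known. On the line, samples of a process with rational spectral density have a rational spectral density; this goes back to Doob (1944). Pham (2018) gives conditions under which samples of causal CARMA fields are ARMA fields. Ding and Zhang (2018) obtain sparse precision matrices on lattices from products of one-dimensional Markov covariances, and Chen et al. (2022) obtain banded factorizations for half-integer Matérn covariances. In the other direction, a Gaussian Markov random field generally loses its Markov property under subsampling, with separable models as an exception (Lakshmanan and Derin, 1993; Krishnamachari and Chellappa, 1997). These works start from a given family of models. We know of no earlier condition that is necessary and sufficient among all stationary covariances.

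In Section 2, we define exact links and state two such conditions. In Section 3, we treat Markov random fields with latent variables. A link makes the spectrum on each grid essentially rational, and compatibility between grids forces its poles onto hyperplanes with integer normals. Conversely, every spectrum of this kind can be realized. In Section 4, we remove the latent variables and show that only products of the example of Huang and Li remain. The Euclidean case is in Remark 4.2.

Some of our tools come from other subjects. Zero sets that are stable under power maps are used in the classification of refinable splines (Lawton et al., 1995; Sun, 1996). Our polynomials change with the grid, and we replace stability by a comparison of degrees and stabilizers that is familiar in Diophantine geometry (Hindry, 1988). We also use exponential box splines (Ron, 1988) and a theorem of Evertse (1999) on roots of unity. The algebraic lemmas are proved in Appendix A, and the latent variables are constructed in Appendix B.

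## 2. Exact links and aliased spectra.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $X$ be a real, centered, stationary Gaussian field on $\mathbb T^d$ with continuous covariance
$$
C(t)=\sum_{k\in\mathbb Z^d}f(k)e^{2\pi i k\cdot t}.
$$
The spectrum $f$ is nonnegative, even and summable. The circular Matérn field of order $\alpha$ has $d=1$ and $f(k)=(\kappa^2+(2\pi k)^2)^{-\alpha}$. For $\alpha=1$, its covariance is the periodic function given by
$$
\psi_\kappa(t)=\frac{\cosh\{\kappa(t-\frac12)\}}{2\kappa\sinh\frac\kappa2},\qquad 0\le t\le1 .
$$

Let $\mathbb G_n=(\mathbb Z/n\mathbb Z)^d$, and let $\Sigma_n$ be the covariance matrix of $\{X(j/n):j\in\mathbb G_n\}$. We consider vectors with several *components*, each a function on $\mathbb G_n$. A matrix acting on such vectors has *range* $p$ if it has no nonzero entry between sites at cyclic sup-distance greater than $p$.

We say that $X$ has an **exact link of size $(p,q)$** on $\mathbb G_n$ if $\Sigma_n$ is the first diagonal block of $\Omega^{-1}$, for some real positive definite matrix $\Omega$ with range $p$ and $q$ components. Thus the sample is one layer of a Gaussian Markov random field with $q-1$ latent variables per site. The matrix $\Omega$ need not be translation invariant, and no relation between the matrices for different $n$ is assumed. The case $q=1$ is a CAR model.

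A **refining sequence** is a sequence $n_1<n_2<\cdots$ whose ratios $n_{j+1}/n_j$ are bounded integers, for example $n_j=2^j$. An integer vector is *primitive* if its entries have greatest common divisor 1.

**Theorem 1.** *The following are equivalent.*

*(a) $X$ has exact links of a fixed size on the grids of some refining sequence.*

*(b) There are primitive vectors $v_1,\dots,v_r\in\mathbb Z^d$, numbers $a_1,\dots,a_r\in\mathbb C$ and a nonzero polynomial $N$ such that*
$$
Q(k)f(k)=N(k)\quad\text{for all }k\in\mathbb Z^d,\qquad Q(k)=\prod_{\nu=1}^r(v_\nu\cdot k-a_\nu). \tag{1}
$$

*(c) $X$ has exact links of a fixed size on every grid.*

Condition (b) says that $Q(\nabla/2\pi i)\,C$ is a nonzero distribution supported at the origin. The polynomial $Q$ may vanish at points of $\mathbb Z^d$.

**Theorem 2.** *The following are equivalent.*

*(a) $X$ is a CAR model of a fixed range on the grids of some refining sequence.*

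*(b) There are $U\in GL_d(\mathbb Z)$ and $\sigma,\kappa_1,\dots,\kappa_d>0$ such that*
$$
C(t)=\sigma^2\prod_{\nu=1}^d\psi_{\kappa_\nu}\big((Ut)_\nu\big). \tag{2}
$$

*(c) $X$ is a CAR model of a fixed range on every grid.*

In both theorems, (c) clearly implies (a). The other implications are proved in the frequency domain. The vector $(e^{2\pi ik\cdot j/n})_j$ is an eigenvector of $\Sigma_n$ with eigenvalue $n^dF_n(k)$, where
$$
F_n(k)=\sum_{l\in\mathbb Z^d}f(k+nl).
$$
By summability, $F_n(k)\to f(k)$ for each fixed $k$.

Let $\mu_n$ be the group of $n$th roots of unity. We also regard $F_n$ as a function of $z=e^{2\pi ik/n}\in\mu_n^d$. Products of points and powers $z^m$ with $m\in\mathbb Z$ are taken coordinatewise, while $z^v=z_1^{v_1}\cdots z_d^{v_d}$ for $v\in\mathbb Z^d$. Splitting the sum over $l$ into classes modulo $m$ gives
$$
F_n(z^m)=\sum_{\zeta\in\mu_m^d}F_{mn}(\zeta z),\qquad z\in\mu_{mn}^d. \tag{3}
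$$

A Laurent polynomial has *order* $L$ if its exponents lie in $[-L,L]^d$. If it vanishes on $\mu_n^d$ and $n>2L$, it is zero. A *unit* is a nonzero multiple of a monomial. A *binomial* will always mean $z^v-c$ with $v$ primitive and $c\ne0$. Since $v$ belongs to a basis of $\mathbb Z^d$, a binomial is irreducible in the ring of Laurent polynomials. The word "bounded" refers to bounds independent of $n$.

## 3. The link with latent variables.

This section proves Theorem 1.

**From the link to the spectrum.**

Assume (a) with size $(p,q)$, and let $n$ run through the refining sequence.

*Step 1: a rational equation on each grid.* We use the counting argument behind Tamari's proof of the Ore condition for amenable group rings. Fix $L>p$ so large that
$$
q\,(2L-2p+1)^d>(q-1)(2L+1)^d,
$$
and let $n>2L$. The left side is the dimension of the space of $q$-component vectors $y$ supported in $[-L+p,L-p]^d$. For such $y$, the vector $\Omega y$ is supported in $[-L,L]^d$. So the right side bounds the number of linear conditions needed for its last $q-1$ components to vanish.

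Hence $\Omega y=(b,0,\dots,0)$ for some such $y\neq0$. Since $\Omega$ is invertible, $b\ne0$, and the first component of $y$ is $\Sigma_nb$. Taking discrete Fourier transforms, we find Laurent polynomials $A_n$ and $B_n\ne0$ of order $L$ with
$$
B_nF_n=A_n\quad\text{on }\mu_n^d. \tag{4}
$$

*Step 2: the poles.* Let $R_n$ be the rational function $A_n/B_n$, and let $mn$ be the term following $n$ in the sequence. Multiply (3) by $B_n(z^m)\prod_\zeta B_{mn}(\zeta z)$ and use (4). We obtain an equality on $\mu_{mn}^d$ between Laurent polynomials of order $(m+m^d)L$. Since $m$ is bounded, it holds identically for large $n$. Therefore
$$
R_n(z^m)=\sum_{\zeta\in\mu_m^d}R_{mn}(\zeta z) \tag{5}
$$
as rational functions. By Lemma A.1, for large $n$ we can write $R_n=A_n'/B_n'$ in lowest terms, where $B_n'$ is a product of boundedly many binomials of bounded order. The numerator $A_n'=A_nB_n'/B_n$ also has bounded order.

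*Step 3: the exceptional frequencies.* We have $B_n'F_n=A_n'$ at the points of $\mu_n^d$ where $B_n\ne0$. By Lemma A.2, the other points of $\mu_n^d$ are zeros of a product $E_n$ of boundedly many binomials of bounded order. With $D_n=E_nB_n'$ and $T_n=E_nA_n'$, we get
$$
D_nF_n=T_n\quad\text{on all of }\mu_n^d. \tag{6}
$$

*Step 4: the limit.* Pass to a subsequence on which the number of binomials in $D_n$ and their exponents are fixed. Put
$$
s_n(x)=\frac{n}{2\pi i}\,(e^{2\pi ix/n}-1),
$$
so that $s_n(x)\to x$. At $z=e^{2\pi ik/n}$, a binomial $z^v-c_n$ is a constant multiple of $s_n(v\cdot k)-a^{(n)}$, where $a^{(n)}=n(c_n-1)/2\pi i$.

Along a further subsequence, each $a^{(n)}$ tends either to a finite limit $a$ or to infinity. In the first case the factor tends to $v\cdot k-a$. In the second case it tends to 1 after division by $-a^{(n)}$. Thus there are constants $\lambda_n$ and a polynomial $Q$ of the form in (1) such that
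$$
\lambda_nD_n(e^{2\pi ik/n})\to Q(k)\quad\text{for every }k. \tag{7}
$$

Let $L'$ bound the order of $T_n$. At $z=e^{2\pi ik/n}$ we can write
$$
\lambda_n(z_1\cdots z_d)^{L'}T_n(z)=N_n\big(s_n(k_1),\dots,s_n(k_d)\big),
$$
where $N_n$ is a polynomial of degree at most $2L'$ in each variable. By (6) and (7), this tends to $Q(k)f(k)$ for every $k\in\mathbb Z^d$. The nodes $s_n(0),\dots,s_n(2L')$ have distinct limits, so Lagrange interpolation shows that the coefficients of $N_n$ converge. The limit polynomial $N$ satisfies $Qf=N$ on $\mathbb Z^d$.

If $N$ were zero, $f$ would be supported on the $r$ hyperplanes $v_\nu\cdot k=a_\nu$. Then $F_n$ would be nonzero on at most $rn^{d-1}$ classes modulo $n$, and $\Sigma_n$ would be singular for $n>r$. This contradicts (a), so (b) holds.

**From the spectrum to the link.**

Assume (b), and let $n$ be arbitrary. If $F_n(k)=0$, then $f$, and hence $N$, vanishes on $k+n\mathbb Z^d$. This is impossible, so $\Sigma_n$ is positive definite.

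Let $\beta_\nu$ be the image on $\mathbb T^d$ of the measure $e^{2\pi ia_\nu s}ds$ on $[0,1/n]$ under $s\mapsto sv_\nu$. Its Fourier coefficients satisfy
$$
2\pi i\,(v_\nu\cdot k-a_\nu)\,\hat\beta_\nu(k)=1-e^{-2\pi i(v_\nu\cdot k-a_\nu)/n}.
$$
Put $B_n(z)=\prod_\nu(1-e^{2\pi ia_\nu/n}z^{-v_\nu})$. By (1),
$$
B_n(e^{2\pi ik/n})f(k)=(2\pi i)^rN(k)\prod_\nu\hat\beta_\nu(k),\qquad k\in\mathbb Z^d.
$$
The left side is summable, so it is the sequence of Fourier coefficients of a continuous function $g_n$. The right side shows that $g_n$ is a combination of derivatives of $\beta_1*\cdots*\beta_r$. Hence $g_n$ is supported in $n^{-1}\sum_\nu[0,1]v_\nu$ modulo $\mathbb Z^d$. Since
$$
g_n(j/n)=\sum_{z\in\mu_n^d}B_n(z)F_n(z)z^j,
$$
Fourier inversion shows that $B_nF_n$ agrees on $\mu_n^d$ with a Laurent polynomial $A_n$ of order $\sum_\nu\|v_\nu\|_\infty$.

Let $\chi_n$ be the indicator of the zeros of $B_n$ in $\mu_n^d$. Then
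$$
F_n=\frac{A_n+\chi_nF_n}{B_n+\chi_n}, \tag{8}
$$
and the denominator never vanishes. The Fourier multipliers $A_n$ and $B_n$ have bounded range. Each of $\chi_n$ and $\chi_nF_n$ is a sum of at most $r$ functions, each supported on a set $\{k:v_\nu\cdot k\equiv a_\nu \bmod n\}$ with $a_\nu\in\mathbb Z$.

By Lemmas B.1 and B.2, the matrices $\Sigma_n^{-1}$ are therefore realizable in the sense of Appendix B. Lemma B.3 then gives exact links whose size depends only on $d$ and $v_1,\dots,v_r$. This proves (c) and completes the proof of Theorem 1. ∎

**Remark 3.1.** Condition (1) covers nonseparable spectra such as
$$
f(k)=\{(1+k_1^2)(1+k_2^2)(1+(k_1+k_2)^2)\}^{-1}.
$$
It is also preserved when we add any independent stationary Gaussian field with continuous covariance that is constant in a lattice direction $v$: multiply $Q$ and $N$ by $v\cdot k$. No further regularity of the added field is needed. On the circle, the added field is the random constant considered in Remark 2.2 of Huang and Li (2022).

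**Remark 3.2 on isotropy.** If $d\ge2$ and $f(k)$ depends only on $\|k\|$, then (1) fails. In particular, no fixed number of latent variables makes the link exact for a Whittle–Matérn field on $\mathbb T^d$, whatever its smoothness.

To see this, suppose (1) holds, put $R=N/Q$, and let $O$ be a rational orthogonal matrix. Then $R(Ok)=R(k)$ on a full rank sublattice outside finitely many hyperplanes, and hence identically. So $O$ permutes the finitely many polar hyperplanes of $R$. Rational orthogonal matrices are dense in the orthogonal group, so there can be no such hyperplane. Thus $f$ agrees with a nonzero polynomial wherever $Q\ne0$, which contradicts summability.

**Remark 3.3.** The fixed size in Theorem 1(a) cannot be replaced by a size that tends to infinity, however slowly. On the circle, let
$$
f(k)=\frac1{1+k^2}+\sum_{s\ge1}2^{-s}\,\mathbf 1\{|k|=k_s\},
$$
where $k_1<k_2<\cdots$ are powers of two. If (1) held, the polynomial $(1+k^2)N-Q$ would have infinitely many zeros and so would vanish. This forces $Q(k_s)=0$ for every $s$, which is impossible.

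On a dyadic grid with $k_s<n\le k_{s+1}$, however, all later frequencies $\pm k_{s+1},\pm k_{s+2},\dots$ are aliased to 0. The sample then has the same law as that of a field satisfying (1) with $r=2s+3$. It has an exact link whose size depends only on $s$, and $k_s$ may be chosen to grow as fast as we like.

## 4. CAR models and the circular Matérn covariance.

This section proves Theorem 2.

**Products of order 1 covariances are CAR models.**

Assume (2), and let $w_1,\dots,w_d$ be the rows of $W=(U^\top)^{-1}$. Then (2) is equivalent to
$$
f(k)=\sigma^2\prod_{\nu=1}^d\frac1{\kappa_\nu^2+(2\pi\, w_\nu\cdot k)^2}. \tag{9}
$$
Since $W\mathbb Z^d=\mathbb Z^d$, the sum defining $F_n$ factors into $d$ sums of the form
$$
\sum_{l\in\mathbb Z}\frac1{\kappa^2+(2\pi(x+nl))^2}=\frac{\sinh(\kappa/n)}{2n\kappa\,\{\cosh(\kappa/n)-\cos(2\pi x/n)\}},\qquad x\in\mathbb R. \tag{10}
$$
This classical identity is the spectral form of the link of Huang and Li. It shows that $1/F_n$ is a Laurent polynomial with exponents $\sum_\nu\epsilon_\nu w_\nu$, where $\epsilon_\nu\in\{0,\pm1\}$. So (b) implies (c).

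**The spectrum of an exact CAR model.**

Now assume (a), with range $p$. The matrix $\Sigma_n^{-1}$ is translation invariant, so $P_nF_n=1$ on $\mu_n^d$ for a Laurent polynomial $P_n$ of order $p$. Apply Step 2 of Section 3 with $A_n=1$ and $B_n=P_n$. For large $n$, it shows that $P_n$ is a unit times a product of boundedly many binomials, all of bounded order.

As in (7), along a subsequence $\lambda_nP_n(e^{2\pi ik/n})\to Q(k)$, because the monomial factor tends to 1. Then $\lambda_n=\lambda_nP_nF_n\to Q(k)f(k)$ for every $k$. So $Qf$ is constant, and the constant is nonzero by the last argument of Step 4.

In particular $Q$ is even and has no zero in $\mathbb Z^d$, so no $a_\nu$ is an integer. A factor $v\cdot k-a$ with $a\ne0$ is not proportional to $v\cdot k+a$. By unique factorization, the factors of $Q$ therefore occur in such pairs. After renaming,
$$
f(k)=\frac{c}{\prod_{\nu=1}^r\{(w_\nu\cdot k)^2-a_\nu^2\}},\qquad c\ne0, \tag{11}
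$$
with $w_\nu$ primitive. These vectors span $\mathbb R^d$, since otherwise $f$ would be a nonzero constant along a lattice line. We may assume that $w_1,\dots,w_d$ are linearly independent. Let $W$ be the matrix with these rows.

**There are exactly $d$ factors, and $W$ is unimodular.**

Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. For $\theta\in\mathbb R^d$ and $0\le h\le1$, put
$$
\varphi_h(\theta)=\prod_{\nu=1}^r\operatorname{sinc}(w_\nu\cdot\theta-ha_\nu)\operatorname{sinc}(w_\nu\cdot\theta+ha_\nu),\qquad
\Phi_h(\theta)=\sum_{l\in\mathbb Z^d}\varphi_h(\theta+l).
$$
Uniformly in $h$, the function $|\varphi_h(\theta)|$ is at most a constant times $\prod_{\nu\le d}(1+|w_\nu\cdot\theta|)^{-2}$. So $\varphi_h$ is integrable, and $\Phi_h(\theta)$ is jointly continuous in $(h,\theta)$.

Since $\operatorname{sinc}x=\int_{-1/2}^{1/2}e^{2\pi isx}ds$, the function $\varphi_h$ is the Fourier transform of a measure supported in $\sum_\nu[-1,1]w_\nu$. The Fourier coefficients of its periodization $\Phi_h$ vanish outside this set. Hence $\Phi_h$ is a Laurent polynomial in $z=e^{2\pi i\theta}$, of order bounded independently of $h$.

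Take $h=1/n$ and $\theta=k/n$. The product of sines in $\varphi_h(\theta+l)$ does not depend on $l$. By (11), its denominator is a constant multiple of $1/f(k+nl)$. Summing over $l$ and using $P_nF_n=1$, we obtain
$$
P_n\,\Phi_{1/n}=c_n\prod_{\nu=1}^r z^{-w_\nu}\,(z^{w_\nu}-e^{2\pi ia_\nu/n})(z^{w_\nu}-e^{-2\pi ia_\nu/n}),\qquad c_n\ne0, \tag{12}
$$
on $\mu_n^d$. Both sides have bounded order, so (12) holds identically for large $n$.

By unique factorization, $\Phi_{1/n}$ is $\gamma_nz^{u_n}$ times a product of some of the binomials in (12), with $u_n$ bounded. Pass to a subsequence on which $u_n=u$ and the choice of binomials are fixed. Their product has a nonzero limit and $\Phi_{1/n}\to\Phi_0$, so $\gamma_n$ converges. Thus $\Phi_0$ is $\gamma z^u$ times a product of factors $z^{w_\nu}-1$.

For $l\ne0$, some $w_\nu\cdot l$ is a nonzero integer, so $\varphi_0(l)=0$. This gives $\Phi_0(0)=1$. Consequently no factor $z^{w_\nu}-1$ occurs, and $\gamma=1$. Since $\Phi_0$ is real, $u=0$. We have shown that $\Phi_0\equiv1$.

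Now choose $\theta$ so that no $w_\nu\cdot\theta$ is an integer. Using $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(x+j)=1$, we get
$$
1=\Phi_0(\theta)\le\sum_{l\in\mathbb Z^d}\prod_{\nu=1}^d\operatorname{sinc}^2\big(w_\nu\cdot\theta+(Wl)_\nu\big)\le\sum_{j\in\mathbb Z^d}\prod_{\nu=1}^d\operatorname{sinc}^2(w_\nu\cdot\theta+j_\nu)=1.
$$
All the $\operatorname{sinc}^2$ factors, including the omitted ones, lie strictly between 0 and 1. Equality in the first inequality forces $r=d$. Equality in the second forces $W\mathbb Z^d=\mathbb Z^d$.

Finally, choose $k$ so that $Wk$ has the integer $x$ in position $\nu$ and zeros elsewhere. By (11),
$$
1-x^2/a_\nu^2=f(0)/f(k)>0\quad\text{for every }x\in\mathbb Z .
$$
Hence $a_\nu^2$ is real and negative. Writing $a_\nu^2=-(\kappa_\nu/2\pi)^2$ turns (11) into (9). So (a) implies (b), and Theorem 2 is proved. ∎

**Remark 4.1.** By (10), every exact CAR model has $3^d-1$ neighbors per site on all sufficiently fine grids. They are the nonzero points $\sum_\nu\epsilon_\nu w_\nu$ of a lattice parallelepiped. In particular, for $d\ge2$ no stationary field with continuous covariance is a first order CAR model, with $2d$ neighbors, on all dyadic grids.

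**Remark 4.2 on Euclidean spaces.** Let $X$ be a stationary Gaussian field on $\mathbb R^d$ with continuous covariance. Call its restriction to $n^{-1}\mathbb Z^d$ a CAR model of range $p$ if it has spectral density $1/P_n$, with $P_n$ of order $p$. *This holds with a fixed $p$ along a refining sequence if and only if*
$$
C(t)=\sigma^2\exp\Big\{-\sum_{\nu=1}^d\kappa_\nu|(Ut)_\nu|\Big\},\qquad U\in GL_d(\mathbb Z),\quad\sigma,\kappa_\nu>0 .
$$

Sufficiency follows from (10). For necessity, the spectral measure has a density $f$, because its image modulo $n\mathbb Z^d$ has one. Define $F_n$ as before, now for real $k$. After rescaling $P_n$, both $P_nF_n=1$ and (3) hold almost everywhere, which gives (5). Also $F_n\to f$ almost everywhere along the sequence, since $F_n-f$ is bounded by a tail of the convergent series $F_{n_1}$.

As above, $Qf$ is then almost everywhere a nonzero constant. Integrability of $f$ shows that no $a_\nu$ is real and that the $v_\nu$ span $\mathbb R^d$. So $f$ has an everywhere positive version of the form (11). Equation (12) holds almost everywhere, hence identically, and the rest of the proof is unchanged.

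**Remark 4.3 on the circle.** When $d=1$, every nonzero Laurent polynomial is a unit times a product of binomials. Steps 2 and 3 are then unnecessary, and in both theorems the refining sequence can be replaced by any infinite set of grids. We do not know whether this replacement is possible for $d\ge2$.

On the circle, condition (1) says that $C$ is an exponential polynomial on $(0,1)$ with infinitely many nonzero Fourier coefficients. For the circular Matérn spectrum, (1) holds exactly when $\alpha$ is an integer. Indeed, the decay rate of $N/Q$ forces $2\alpha\in\mathbb Z$, and the identity $N^2(\kappa^2+(2\pi k)^2)^{2\alpha}=Q^2$ then forces $2\alpha$ to be even. So order 1 has an exact CAR model, orders $2,3,\dots$ have exact links only with latent variables, and the remaining orders have no exact link of fixed size.

## Appendix A.

This appendix proves the two algebraic lemmas used in Section 3.

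**Lemma A.1.** *Let $R_1,R_2,\dots$ be quotients of Laurent polynomials of order $L$, and let $m_j\ge2$ be integers. Suppose that for all large $j$,*
$$
R_j(z^{m_j})=\sum_{\zeta\in\mu_{m_j}^d}R_{j+1}(\zeta z).
$$
*Put $\delta=2dL$. Then for all large $j$, the reduced denominator of $R_j$ is a unit times a product of at most $\delta$ binomials of order $\delta$.*

*Proof.* Normalize the reduced denominator to be a polynomial divisible by no coordinate. Its total degree is at most $\delta$. Its zero set $V_j$ in $(\mathbb C^*)^d$ is the set of points near which $R_j$ is unbounded, and it has $r_j\le\delta$ irreducible components.

Write $[m]$ for the map $z\mapsto z^m$. It is a finite, surjective local biholomorphism of $(\mathbb C^*)^d$, and it maps irreducible hypersurfaces onto irreducible hypersurfaces. If $z^{m_j}\in V_j$, some term $R_{j+1}(\zeta z)$ must be unbounded near $z$, so $\zeta z\in V_{j+1}$. Hence $V_j\subset[m_j]V_{j+1}$.

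Every component of $V_j$ is therefore the image of a component of $V_{j+1}$, and $r_j\le r_{j+1}$. So $r_j$ is constant from some index $j_0$ on. From that index, by counting, *every* component of $V_{j+1}$ is mapped onto a component of $V_j$.

Let $j>j_0$ and $M=m_{j_0}\cdots m_{j-1}$. Let $G$ be an irreducible factor of the denominator of $R_j$, and let $H$ be the denominator of $R_{j_0}$. We have shown that $H(z^M)$ vanishes on the zeros of $G$ in $(\mathbb C^*)^d$, so $G$ divides $H(z^M)$. The same is then true of $G(\zeta z)$ for every $\zeta\in\mu_M^d$. Since $H(z^M)$ has degree at most $M\delta$, these irreducible polynomials fall into at most $M\delta$ proportionality classes.

Suppose two differences $u,u'$ of exponents of $G$ are linearly independent. Some $2\times2$ minor of $(u,u')$ is nonzero, and its absolute value is at most $2\delta^2$. Let the two corresponding coordinates of $\zeta$ range over $\mu_M$, and set the others equal to 1. On this set, the map $\zeta\mapsto(\zeta^u,\zeta^{u'})$ has fibers of size at most $2\delta^2$, and different values give nonproportional polynomials $G(\zeta z)$. Thus
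$$
M^2/(2\delta^2)\le M\delta ,
$$
which fails for large $j$.

For large $j$, the exponents of $G$ therefore lie on a line. Then $G$ is a monomial times a polynomial in a single $z^v$, with $v$ primitive of order $\delta$, and it splits into binomials. ∎

The next lemma uses the following theorem of Evertse (1999). For nonzero complex numbers $c_1,\dots,c_s$, the equation $c_1\zeta_1+\dots+c_s\zeta_s=1$ has at most $(s+1)^{3(s+1)^2}$ solutions in roots of unity for which no nonempty subsum on the left vanishes. The bound does not depend on the coefficients.

**Lemma A.2.** *Let $B\ne0$ be a Laurent polynomial of order $L$. There is a product of binomials of order $2L$, whose number is bounded in terms of $d$ and $L$, that vanishes at every zero of $B$ whose coordinates are roots of unity.*

*Proof.* Write $B=\sum_ub_uz^u$ with all $b_u\ne0$, and let $z$ be such a zero. Choose a minimal nonempty set $I$ with $\sum_{u\in I}b_uz^u=0$. It contains two distinct elements $u_0,u_1$, and
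$$
\sum_{u\in I\setminus\{u_0\}}\Big(-\frac{b_u}{b_{u_0}}\Big)z^{u-u_0}=1 .
$$
By minimality, no subsum vanishes. By Evertse's theorem, $z^{u_1-u_0}$ lies in a set of bounded size determined by $B,I,u_0,u_1$. Multiply the polynomials $z^{u_1-u_0}-c$ over all $c$ in this set and all choices of $I,u_0,u_1$. Each of them is a product of at most $2L$ binomials of order $2L$. ∎

## Appendix B.

This appendix constructs the latent variables. Call a family of complex matrices $K=K_n$, acting on functions on $\mathbb G_n$, **realizable** if
$$
K=\Gamma S^{-1}\Lambda,
$$
where $S$ is invertible and $\Gamma,S,\Lambda$ have bounded range and boundedly many components. No bound is placed on their entries. Matrices of bounded range are realizable. The first lemma is the usual calculus of realizations in linear systems theory.

**Lemma B.1.** *Sums and products of two realizable families are realizable. So is the inverse of a realizable family of invertible matrices.*

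*Proof.* For sums, take $S$ block diagonal. For products and inverses,
$$
K_1K_2=\begin{pmatrix}\Gamma_1&0\end{pmatrix}\begin{pmatrix}S_1&-\Lambda_1\Gamma_2\\0&S_2\end{pmatrix}^{-1}\begin{pmatrix}0\\\Lambda_2\end{pmatrix},\qquad
K^{-1}=\begin{pmatrix}0&I\end{pmatrix}\begin{pmatrix}S&-\Lambda\\\Gamma&0\end{pmatrix}^{-1}\begin{pmatrix}0\\I\end{pmatrix}.
$$
The last square block matrix is invertible because $S$ and its Schur complement $K$ are. ∎

**Lemma B.2.** *Fix a primitive vector $v$ and an integer $a$. Any family of Fourier multipliers on $\mathbb G_n$ supported on $\{k:v\cdot k\equiv a \bmod n\}$ is realizable, with bounds depending only on $d$ and $v$.*

*Proof.* Relabeling the sites by a fixed element of $GL_d(\mathbb Z)$ changes ranges by a bounded factor, so we may take $v=(1,0,\dots,0)$. Conjugating by the diagonal matrix with entries $e^{2\pi iaj_1/n}$, we may take $a=0$. The multiplier then acts only on averages along the first axis. We use that axis as working space, as in a systolic array.

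Call $\{j:j_1=h\}$ slice $h$, for $0\le h<n$. Let $\Pi$ be the projection on slice 0. Let $J$ move slice $h$ to slice $h+1$ for $h<n-1$ and annihilate slice $n-1$. Then $J$ is nilpotent of range 1. The matrix $\Theta=(I-J)^{-1}\Pi$ copies slice 0 to every slice, and $\Theta^\top$ adds all slices into slice 0. Both are realizable.

Our multiplier equals $n^{-1}\Theta K'\Theta^\top$, where $K'$ is a $(d-1)$-dimensional Fourier multiplier on slice 0, extended by zero. It is the product of $d-1$ one-dimensional Fourier transforms, a diagonal matrix, and $d-1$ inverse transforms. So it suffices to realize a linear map of slice 0 that acts along a single axis other than the first.

Let $\tau$ be the cyclic shift along that axis. The map can be written as $\sum_{h=0}^{n-1}\Delta_h\tau^h$ with $\Delta_h$ diagonal. Given $y$ on slice 0, the matrix $(I-J\tau)^{-1}\Pi$ places $\tau^hy$ on slice $h$. The map therefore equals
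$$
\Theta^\top\Delta\,(I-J\tau)^{-1}\Pi,
$$
where $\Delta$ is the diagonal matrix acting as $\Delta_h$ on slice $h$. This is realizable by Lemma B.1. ∎

**Lemma B.3.** *If a family of real positive definite matrices $K$ is realizable, then $K^{-1}$ is the first diagonal block of $\Omega^{-1}$, for real positive definite matrices $\Omega$ with bounded range and boundedly many components.*

*Proof.* Write $K=\Gamma S^{-1}\Lambda$. Treating real and imaginary parts as separate components, we may assume all three matrices are real. Introduce latent vectors $y,y'$, and put
$$
\rho=Sy-\Lambda x,\qquad\rho'=S^\top y'-\Gamma^\top x,\qquad\lambda=\|S^{-1}\|.
$$
Consider the augmented Lagrangian
$$
\mathcal E(x,y,y')=x^\top\Gamma y+y'^\top\Lambda x-y'^\top Sy+\lambda(\|\rho\|^2+\|\rho'\|^2).
$$
The symmetric matrix $\Omega$ of this quadratic form has bounded range and boundedly many components. Expanding $\rho'^\top S^{-1}\rho$ gives
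$$
\mathcal E=x^\top Kx+\big\{\lambda(\|\rho\|^2+\|\rho'\|^2)-\rho'^\top S^{-1}\rho\big\}.
$$
The expression in braces is at least $\frac\lambda2(\|\rho\|^2+\|\rho'\|^2)$, and $(x,y,y')\mapsto(x,\rho,\rho')$ is a linear bijection. So $\Omega$ is positive definite. Under the Gaussian density proportional to $e^{-\mathcal E/2}$, the vector $x$ is independent of $(\rho,\rho')$ and has precision matrix $K$. ∎
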